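# Stable Limit Theorems for Asynchronous Averaged Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit law of Polyak–Ruppert averaged Q-learning when exploration repeats an action or a policy for heavy-tailed durations, as in εz-greedy. The MDP is finite and the noise is bounded. Let $\kappa\in[1,2)$ be the tail index of the durations and $\beta\in(1/2,1)$ the stepsize exponent. The usual central limit theorem holds for $\beta>2/\kappa-1$. Below this threshold the rate is slower and the limit is an explicit $\kappa$-stable law. At the threshold the Gaussian and stable limits add. For inverse-square durations ($\kappa=1$), the error after $K$ steps is asymptotically Cauchy, of order $K^{-\beta/2}/\log K$. Averaging the same iterates once per decision restores a functional central limit theorem at rate $\sqrt K$. Its covariance is the usual one for $\kappa>1$ and exactly $1/\beta$ times the usual one for $\kappa=1$.

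## 1 Introduction

Q-learning (Watkins and Dayan, 1992) estimates optimal action values from a single trajectory. Because it is off-policy, the user may choose how that trajectory explores. In εz-greedy exploration (Dabney et al., 2021), the agent occasionally draws an action and repeats it for a random number of steps. The duration follows a power law, by default $z(n)\propto n^{-2}$.

Statistical inference for Q-learning usually relies on iterate averaging (Polyak and Juditsky, 1992). Li et al. (2023a) proved a functional central limit theorem (FCLT) for synchronous updates. For asynchronous updates, Liu (2025) gave an FCLT and a CLT with Wasserstein rate $\tilde O(K^{-1/6})$. Rubtsov et al. (2026) treated hyperrectangles, and Liu (2026) obtained the sharp Wasserstein exponent $1/4$. These three papers assume geometric mixing. General theorems for averaged Markovian stochastic approximation (Fort, 2015; Li et al., 2023b; Borkar et al., 2025) rely on a well-behaved solution of Poisson's equation. All these limits are Gaussian.

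In the limit law of Liu (2025), exploration enters only through the matrix $D$ of visitation frequencies. We ask whether the order of the visits also matters: *if the same frequencies are produced by long commitments, is the limit law the same?* There is a reason to expect so. Under any exploration scheme, the temporal-difference noise at $Q^*$ is a bounded martingale difference sequence. Its sum obeys the same CLT whenever the frequencies converge.

We show that the answer depends on the stepsize, and we identify the limit in each case. During a long commitment, the unvisited entries of the Q-table are frozen, and the average counts their errors repeatedly. A few such periods can outweigh the rest of the trajectory. We also show how to remove this effect without changing the exploration or the updates.

Stable limits for averaged stochastic gradient descent are known when the noise has infinite variance (Wang et al., 2021). Anantharam and Borkar (2012) and Chandak et al. (2026) study stochastic approximation with heavy-tailed or long-range dependent additive noise. Our additive noise has neither property. The closest mechanism is that of renewal–reward processes (Taqqu and Levy, 1986), where independent values held for heavy-tailed times have a stable integral. Here the held values are the algorithm's own errors. They shrink over time, are correlated across many commitments, and keep evolving in the visited coordinates. To our knowledge, neither the transition nor its remedy has appeared before.

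## 2 Preliminaries

Consider a finite MDP $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with rewards in $[0,1]$ and $\gamma\in(0,1)$. Write $\mathcal X=\mathcal S\times\mathcal A$. Let $\mathcal T$ be the Bellman optimality operator, $Q^*$ its fixed point, and $V^*(s)=\max_aQ^*(s,a)$. We use $\|\cdot\|$ for the maximum norm and its induced matrix norm.

**Assumption 1.** Each state $s$ has a unique optimal action $\pi^*(s)$, and $P(s'\mid x)>0$ for all $x\in\mathcal X$ and $s'\in\mathcal S$.

Uniqueness implies the margin condition of Liu (2025). Positivity makes the environment mix quickly, so that any long memory comes from the exploration. Put $(P^{\pi^*}Q)(x)=\sum_sP(s\mid x)Q(s,\pi^*(s))$ and $G=I-\gamma P^{\pi^*}$.

Fix $s_0$ and $Q_0\in[0,(1-\gamma)^{-1}]^{\mathcal X}$. With $x_k=(s_k,a_k)$ and $V_k(s)=\max_aQ_k(s,a)$, the update is
$$Q_{k+1}=Q_k+\alpha_k\mathbf e_{x_k}\big(r(x_k)+\gamma V_k(s_{k+1})-Q_k(x_k)\big).\tag{1}$$
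Here $\alpha_k=\alpha(k+b)^{-\beta}\le1$, with $\alpha,b>0$ and $\beta\in(1/2,1)$. The iterates stay in $[0,(1-\gamma)^{-1}]^{\mathcal X}$. Let $\Delta_k=Q_k-Q^*$.

Exploration uses a finite set of labels. A label $i$ either plays a fixed stationary policy $\pi_i$ or acts greedily with respect to the current $Q_k$. For a greedy label, read $\pi_i=\pi^*$ in all definitions below. Let $\mathcal X_i=\{(s,a):\pi_i(a\mid s)>0\}$, and let $\Pi_i$ be the coordinate projection onto $\mathcal X_i$.

The *schedule* $(J_n,L_n)_{n\ge0}$ is an i.i.d. sequence of labels and positive integer durations, independent of the other sources of randomness. The *decision times* are $T_n=L_0+\dots+L_{n-1}$. The agent follows label $J_n$ during the *block* $B_n=[T_n,T_{n+1})$.

**Assumption 2.** There are $\kappa\in[1,2)$, $c_*>0$ and a probability vector $(q_i)$ such that
$$t^\kappa\,\mathbb P(J_0=i,\ L_0>t)\to c_*q_i\qquad(t\to\infty).$$
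The sets $\mathcal X_i$, $i\in\mathcal I_+$, cover $\mathcal X$, where $\mathcal I_+$ consists of the non-greedy labels with $q_i>0$.

The main example is εz-greedy. With probability $1-\epsilon$ it takes one greedy step. With probability $\epsilon>0$ it repeats a uniformly chosen action for a duration drawn from the uncapped law $z(n)\propto n^{-1-\kappa}$. Then $q_a=1/|\mathcal A|$ for each action $a$.

**Lemma 3.** Under Assumptions 1 and 2, $K^{-1}\sum_{k<K}\mathbf 1\{x_k=x\}$ converges in probability to a constant $\mu(x)>0$ for each $x$.

Let $D=\operatorname{diag}(\mu)$ and $\Upsilon=\operatorname{diag}\big(\gamma^2\operatorname{Var}_{s\sim P(\cdot\mid x)}V^*(s)\big)$. Define
$$A=DG,\qquad\Sigma=D\Upsilon,\qquad\Omega=A^{-1}\Sigma A^{-\top}.$$
The memoryless policy $\pi_b(a\mid s)\propto\mu(s,a)$ has the same visitation frequencies. For that policy, $\Omega$ is the limiting covariance in Liu (2025).

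We also need
$$\Lambda=\int_0^\infty e^{-uA}\Sigma e^{-uA^\top}du,\qquad H_i=(I-\gamma\Pi_iP^{\pi^*})^{-1}(I-\Pi_i).$$
The matrix $H_i$ describes where the mean dynamics send an error during a long block with label $i$. The vector $H_iv$ agrees with $v$ outside $\mathcal X_i$ and solves the homogeneous Bellman equation inside $\mathcal X_i$.

## 3 Main Results

We first give the limit law of the ordinary average. We then prove an FCLT for the average over decision times.

### 3.1 Gaussian and Stable Limits

Let $S_K(\zeta)=\sum_{k<\lfloor\zeta K\rfloor}\Delta_k$ for $\zeta\in[0,1]$, and let $\bar Q_K=K^{-1}\sum_{k<K}Q_k$. Put $m(t)=\mathbb E\min(L_0,t)$ and
$$\nu=\lceil K/m(K)\rceil,\qquad\ell_K=(c_*\nu)^{1/\kappa},\qquad d_K=\sqrt{\alpha_K}\,\ell_K.$$
About $\nu$ blocks start before time $K$, and the longest have length of order $\ell_K$. If $\kappa>1$, then $m(t)\to\mathbb EL_0$ and $d_K\asymp K^{1/\kappa-\beta/2}$. If $\kappa=1$, then $m(t)\sim c_*\log t$ and $\ell_K\sim K/\log K$.

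Define
$$\Psi(\theta)=\Gamma(1-\kappa/2)\sum_iq_i\Big(\tfrac12\theta^\top H_i\Lambda H_i^\top\theta\Big)^{\kappa/2}.$$
Let $\mathbf S$ be the symmetric $\kappa$-stable process with independent increments and
$$\mathbb Ee^{\mathrm i\theta^\top\mathbf S(\zeta)}=\exp\Big(-\Psi(\theta)\int_0^\zeta t^{-\beta\kappa/2}dt\Big).$$
Let $\mathbf B$ be a standard Brownian motion independent of $\mathbf S$.

**Theorem 4.** Let Assumptions 1 and 2 hold.

1. If $\beta>2/\kappa-1$, then $K^{-1/2}S_K\Rightarrow\Omega^{1/2}\mathbf B$ in the Skorokhod space $\mathcal D[0,1]$.
2. If $\beta=2/\kappa-1$, then, in finite-dimensional distributions,
$$K^{-1/2}S_K\Rightarrow\Omega^{1/2}\mathbf B+\sqrt\alpha\,(c_*/\mathbb EL_0)^{1/\kappa}\,\mathbf S.$$
3. If $\beta<2/\kappa-1$, then $d_K^{-1}S_K\Rightarrow\mathbf S$ in finite-dimensional distributions.

For $\kappa\ge4/3$, every admissible stepsize gives the usual limit, although the durations have infinite variance. The exponent $\beta=2/3$ of Liu (2025) is in the Gaussian phase exactly when $\kappa>6/5$. The exponent $\beta=3/4$ of Liu (2026) requires $\kappa>8/7$. For $\kappa=1$, every admissible stepsize is in the stable phase.

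The stable part is typically nondegenerate. If $V^*$ is not constant, then $\Sigma$ and $\Lambda$ are positive definite. If also $x\notin\mathcal X_i$ and $q_i>0$, then $(H_i\Lambda H_i^\top)_{xx}=\Lambda_{xx}>0$, so $\Psi(\mathbf e_x)>0$. In that case parts 2 and 3 cannot hold in the $J_1$ topology, because the rescaled increments vanish uniformly and $\mathbf S$ has jumps.

Taking $\zeta=1$ gives the following.

**Corollary 5.** Run εz-greedy with $z(n)\propto n^{-1-\kappa}$, $\kappa\in[1,2)$, on an MDP satisfying Assumption 1, with $|\mathcal A|\ge2$ and nonconstant $V^*$. Fix $x\in\mathcal X$.

- $\sqrt K(\bar Q_K-Q^*)(x)$ has a Gaussian limit if and only if $\beta>2/\kappa-1$.
- If $\beta<2/\kappa-1$, any interval centered at $\bar Q_K(x)$ with length $O_{\mathbb P}(K^{-1/2})$ covers $Q^*(x)$ with probability tending to zero.
- If $\kappa=1$, then $\alpha_K^{-1/2}(\log K)(\bar Q_K-Q^*)(x)$ converges to the centered Cauchy law with scale
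$$\frac{\sqrt{2\pi}}{(2-\beta)|\mathcal A|}\sum_{a\in\mathcal A}\sqrt{(H_a\Lambda H_a^\top)_{xx}}.$$

With inverse-square durations, averaging therefore improves on the single-iterate scale $\sqrt{\alpha_K}$ by only a logarithmic factor.

### 3.2 Proof Sketch of Theorem 4

**Step 1: Conditioning on the schedule.** Given the schedule, the trajectory is an inhomogeneous Markov chain that forgets its past geometrically fast. Some coordinates, however, receive no updates for long periods.

**Step 2: Linearizing without uniform contraction.** We compare the perturbation of each coordinate with the amount of updating that coordinate receives. This shows that $\Delta_k$ is within $k^{-\beta+o(1)}$ of a linear process whose coefficients depend only on the schedule.

**Step 3: Conditional normality.** Given the schedule, a sum of the linear process is a martingale with small increments. The problem reduces to finding the limit law of its conditional variance.

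**Step 4: Splitting the variance.** Pairs of times in different blocks contribute $O_{\mathbb P}(K)$, and give $K\Omega$ to first order when $\kappa>1$. Pairs within a long block contribute about $\alpha_{T_n}L_n^2H_{J_n}\Lambda H_{J_n}^\top$. In each direction, these contributions sum to $d_K^2$ times an asymptotically $\kappa/2$-stable variable.

**Step 5: Removing the conditioning.** A centered Gaussian variable with a positive $\kappa/2$-stable variance is $\kappa$-stable. Comparing $K$ with $d_K^2$ gives the threshold.

### 3.3 Functional Central Limit Theorem

We now keep one iterate from each block. Let $N_K=\#\{n:T_n<K\}$ and
$$\tilde Q_K=\frac1{N_K}\sum_{n<N_K}Q_{T_n},\qquad\tilde S_K(\zeta)=\frac K{N_K}\sum_{n:\,T_n<\lfloor\zeta K\rfloor}\Delta_{T_n}.$$
Set $\vartheta=1$ if $\kappa>1$, and $\vartheta=\beta$ if $\kappa=1$.

**Theorem 6.** Under Assumptions 1 and 2, for every $\beta\in(1/2,1)$,
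$$K^{-1/2}\tilde S_K\Rightarrow(\Omega/\vartheta)^{1/2}\mathbf B\quad\text{in }\mathcal D[0,1].$$
In particular, $\sqrt K(\tilde Q_K-Q^*)\Rightarrow\mathcal N(0,\Omega/\vartheta)$.

This estimator requires no knowledge of $\kappa$. For $\kappa>1$, it is asymptotically as accurate as ordinary averaging under memoryless exploration with the same frequencies. For $\kappa=1$, the factor $\beta$ is the limiting fraction of time spent in blocks shorter than the relaxation time $1/\alpha_K$.

## 4 Conclusion

Visitation frequencies do not determine the limit law of asynchronous averaged Q-learning. Under heavy-tailed commitments the law changes from Gaussian to stable at $\beta=2/\kappa-1$, and averaging at decision times restores normality. Our results are asymptotic and assume positive transition probabilities. Rates of convergence, sparse transitions and the range $\kappa<1$ are not treated here.

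## Appendix A: Proof of Theorem 4

Except in Section A.5, we let greedy labels play $\pi^*$ from the start. Section A.5 removes this simplification. The supporting Lemmas 11–16 are proved in Appendix C, independently of Lemmas 7–10. Constants $c,C>0$ are deterministic and may change between lines.

Let $\mathcal G$ be the σ-field of the schedule, and put $\mathcal F_k=\mathcal G\vee\sigma(x_0,\dots,x_k)$. Let $D_k$ be diagonal with entries $D_k(x)=\mathbb P(x_k=x\mid\mathcal G)$. By Assumption 1, given $\mathcal G$, the sequence $(x_k)$ is a Markov chain whose kernels contract total variation by a fixed factor $\lambda\in(0,1)$. Also, for some $c_0>0$,
$$c_0\Pi_{J_n}\le D_k\le\Pi_{J_n}\qquad(k\in B_n,\ k\ge1).\tag{2}$$

Define $\Phi_{j,k}=(I-\alpha_{k-1}D_{k-1}G)\cdots(I-\alpha_jD_jG)$, with $\Phi_{j,j}=I$. The factor at time $l$ is nonnegative, with row sums $1-(1-\gamma)\alpha_lD_l(x)$. Hence $\|\Phi_{j,k}\|\le1$. The noise and the linear process are
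$$\eta_k=\gamma\mathbf e_{x_k}\big(V^*(s_{k+1})-PV^*(x_k)\big),\qquad Z_0=0,\qquad Z_{k+1}=\Phi_{k,k+1}Z_k+\alpha_k\eta_k.$$
Put $\Lambda_k=\mathbb E[Z_kZ_k^\top\mid\mathcal G]$. Since $\mathbb E[\eta_k\mid\mathcal F_k]=0$, for $j\le k$ we have $\mathbb E[Z_kZ_j^\top\mid\mathcal G]=\Phi_{j,k}\Lambda_j$ and
$$\Lambda_k=\Phi_{j,k}\Lambda_j\Phi_{j,k}^\top+\Lambda_{j,k},\qquad\Lambda_{j,k}:=\sum_{l=j}^{k-1}\alpha_l^2\Phi_{l+1,k}D_l\Upsilon\Phi_{l+1,k}^\top.\tag{3}$$

Finally, set $h=\alpha_Km(1/\alpha_K)$ and $\bar\alpha_n=\alpha\big((n+1)m(n+1)\big)^{-\beta}$, and fix $\beta'\in(\beta,1)$. The asymptotics of $m$ give
$$\frac{m(1/\alpha_K)}{m(K)}\to\vartheta,\qquad\frac{m(1/h)}h\sim\frac1{\alpha_K},\qquad\bar\alpha_{\lfloor t\nu\rfloor}\le C\alpha_Kt^{-\beta'}\quad(0<t\le2).\tag{4}$$

### A.1 Linearization

**Lemma 7.** Almost surely, $\|\Delta_k-Z_k\|=O(k^{-\beta+\delta})$ for every $\delta>0$.

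*Proof.* Let $z_k=\mathcal TQ_k-Q_k$, so that $\|z_k\|\le2\|\Delta_k\|$ and $\|z_{k+1}-z_k\|\le C\alpha_k$. Define $\eta_k'$ like $\eta_k$, with $V_k-V^*$ in place of $V^*$. Then (1) reads
$$\Delta_{k+1}=\Delta_k+\alpha_kD_kz_k+\alpha_k(\eta_k+\xi_k),\qquad\xi_k=(\mathbf e_{x_k}\mathbf e_{x_k}^\top-D_k)z_k+\eta_k'.$$

Condition on a schedule for which Lemma 13 holds, and fix $x$. Write
$$\sigma_{j,k}=1+\sum_{l=j}^{k-1}\alpha_lD_l(x),\qquad\omega_l=\sum_{l'\ge l}\lambda^{l'-l}\mathbf 1\{D_{l'}(x)>0\}.$$
For $j\ge1$,
$$\sum_{l=j}^{k-1}\alpha_l\omega_l\le C\sigma_{j,k}.\tag{5}$$
Indeed, the terms with $l'\ge k$ contribute at most $C$. For the others, use $\sum_{l\le l'}\alpha_l\lambda^{l'-l}\le C\alpha_{l'}$ and (2).

We use a time-dependent form of the standard Poisson decomposition. Put $f_l=\mathbf 1\{x_l=x\}-D_l(x)$ and $X_l=\sum_{l'\ge l}\mathbb E[f_{l'}\mid\mathcal F_l]$. Then $|X_l|+|X_{l+1}|\le C\omega_l$ and $f_l=X_l-\mathbb E[X_{l+1}\mid\mathcal F_l]$. Hence
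$$\xi_l(x)=z_l(x)(X_l-X_{l+1})+\xi_l',\qquad\xi_l'=z_l(x)\big(X_{l+1}-\mathbb E[X_{l+1}\mid\mathcal F_l]\big)+\eta_l'(x).$$
Both $\xi_l'$ and $\eta_l(x)$ are martingale differences. They satisfy $|\xi_l'|\le C\omega_l\|\Delta_l\|$ and $|\eta_l(x)|\le C\omega_l$.

Take $n$ large and $T_{\lfloor n/2\rfloor}\le j<k\le T_{n+1}$. There are at most $n^4$ such pairs, and $\alpha_j\le Cn^{-\beta}$. Since $\|\alpha_{l+1}z_{l+1}-\alpha_lz_l\|\le C\alpha_l^2$, summation by parts and (5) give
$$\Big|\sum_{l=j}^{k-1}\alpha_lz_l(x)(X_l-X_{l+1})\Big|\le Cn^{-\beta}\sigma_{j,k}.\tag{6}$$
Now let $y_l$ be martingale differences, possibly depending on $n$, with $|y_l|\le\varrho_n\omega_l$ for a deterministic $\varrho_n$. By Azuma's inequality, a union bound and Borel–Cantelli, almost surely for all large $n$ and all such pairs,
$$\Big|\sum_{l=j}^{k-1}\alpha_ly_l\Big|\le\varrho_n(\log n)\Big(\sum_{l=j}^{k-1}\alpha_l^2\omega_l^2\Big)^{1/2}\le C\varrho_nn^{-\beta/2}(\log n)\,\sigma_{j,k}.\tag{7}$$

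For $k\in B_n$, apply Lemma 12 on $[T_{\lfloor n/2\rfloor},k)$ with $u_l=\Delta_l$, $g_l=\mathcal TQ_l-Q^*$ and forcing $\eta_l+\xi_l$. Use (6), and (7) with $\varrho_n=C$. By Lemma 13(b), the initial term is smaller than any power of $1/n$. Thus $\|\Delta_k\|\le Cn^{-\beta/2}\log n$ for all large $n$.

It follows that $\pi^*$ is greedy for $Q_k$ for all large $k$, so that $z_k=-G\Delta_k$. Apply Lemma 12 again, with $u_l=\Delta_l-Z_l$, $g_l=\gamma P^{\pi^*}u_l$ and forcing $\xi_l$. In (7), take $y_l=\xi_l'\mathbf 1\{\|\Delta_l\|\le Cn^{-\beta/2}\log n\}$, which equals $\xi_l'$ on the whole window for large $n$. The initial term is again negligible, since $\|Z_l\|\le Cl$. We obtain $\|\Delta_k-Z_k\|\le Cn^{-\beta}\log^2n$ for $k\in B_n$. Lemma 13(a) finishes the proof. ∎

### A.2 Conditional normality

We treat both averages together. The *step weights* are $w_k=1$, and the *decision weights* are $w_k=m(K)\mathbf 1\{k\in\{T_0,T_1,\dots\}\}$. Fix a step function $\theta:[0,\infty)\to\mathbb R^{\mathcal X}$ that vanishes on $(1,\infty)$. Define
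$$U_n=\sum_{k\in B_n}w_k\,\theta\big(\tfrac{k+1}K\big)^\top Z_k,\qquad Y_K=\sum_nU_n,\qquad\mathcal V_K=\operatorname{Var}(Y_K\mid\mathcal G).$$
By Lemma 7 and $\beta>1/2$, for either choice of weights,
$$\sum_{k<K}w_k\|\Delta_k-Z_k\|=o(\sqrt K)\quad\text{almost surely}.\tag{8}$$

**Lemma 8.** For $y>0$, $\mathbb P(|Y_K|\ge y\mid\mathcal G)\le Cy^{-4}\mathcal V_K^2$, with $C$ independent of $\theta$. If $\tau_K\ge c\sqrt K$ is deterministic and $\mathcal V_K=O_{\mathbb P}(\tau_K^2)$, then
$$\mathbb Ee^{\mathrm iY_K/\tau_K}-\mathbb Ee^{-\mathcal V_K/(2\tau_K^2)}\to0.$$

*Proof.* Write $Y_K=\sum_{j<K}\psi_j^\top\eta_j$, where the vector $\psi_j^\top=\alpha_j\sum_{k>j}w_k\theta(\frac{k+1}K)^\top\Phi_{j+1,k}$ is $\mathcal G$-measurable. Let $\bar\psi_j$ be the largest value of $|\psi_j^\top\eta_j|$ that is possible given $\mathcal G$. Each possible value of $(x_j,s_{j+1})$ has conditional probability at least $c$. Therefore $\sum_j\bar\psi_j^2\le C\mathcal V_K$, and Azuma's inequality gives the first claim.

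For $j\in B_n$, Lemmas 12 and 13 give, almost surely,
$$\sum_{k>j}\|\Phi_{j+1,k}\|\le T_{2n+2}+\sum_{n'\ge2n+2}L_{n'}\|\Phi_{T_{\lfloor n'/2\rfloor},T_{n'}}\|=O\big((j+1)^{1+\delta}\big).$$
For small $\delta$, it follows that $\max_j\bar\psi_j=O(m(K)K^{1-\beta+\delta})=o(\tau_K)$.

The predictable quadratic variation of $Y_K$ has conditional mean $\mathcal V_K$. Its $j$th term is a function of $x_j$ bounded by $\bar\psi_j^2$. By geometric forgetting, its conditional variance is at most
$$C\sum_j\bar\psi_j^4\le C\mathcal V_K\max_j\bar\psi_j^2.$$

We use the martingale CLT in the following form (Hall and Heyde, 1980, Corollary 3.1). If the increments are uniformly $o(1)$ and the predictable variation tends in probability to a constant $v\ge0$, the sum tends to $\mathcal N(0,v)$.

Take any deterministic sequence of schedules along which $\max_j\bar\psi_j/\tau_K\to0$ and $\mathcal V_K/\tau_K^2$ is bounded. Passing to subsequences on which the latter converges, we get
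$$\mathbb E[e^{\mathrm iY_K/\tau_K}\mid\mathcal G]-e^{-\mathcal V_K/(2\tau_K^2)}\to0.$$
Since $\mathcal V_K/\tau_K^2$ is tight, the same holds in probability for the random schedule. Now take expectations. ∎

### A.3 The conditional variance

Let $v_n=\operatorname{Var}(U_n\mid\mathcal G)$, and write $\mathcal V_K=\mathcal V_K^{\rm in}+\mathcal V_K^{\rm out}$ with $\mathcal V_K^{\rm in}=\sum_nv_n$. By Lemma 11, with probability tending to one only the blocks $n<2\nu$ contribute.

Let $\Xi$ be the finite random variable of Lemma 13(c). To prove convergence in probability or tightness, it suffices to work on $\{\Xi\le\Xi_0\}$ for each constant $\Xi_0$. Call $t\in(0,2)$ *regular* if $t\ne1$ and $\theta$ is continuous at $t$.

**Lemma 9.** For decision weights, $\mathcal V_K^{\rm in}=o_{\mathbb P}(K)$. For step weights, $\mathcal V_K^{\rm in}=O_{\mathbb P}(d_K^2)$, and if $\beta\le2/\kappa-1$, then
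$$\mathbb Ee^{-\mathcal V_K^{\rm in}/(2d_K^2)}\to\exp\Big(-\int_0^1t^{-\beta\kappa/2}\Psi(\theta(t))\,dt\Big).$$

*Proof.* For decision weights, $v_n\le C\Xi\bar\alpha_nm(K)^2$. By (4), these bounds sum to $O_{\mathbb P}(K\alpha_Km(K))=o_{\mathbb P}(K)$.

For step weights, $v_n\le C\Xi\bar\alpha_nL_n^2$. Integrating the tails in Assumption 2 gives $\mathbb E\min(1,sL_0^2)\le Cs^{\kappa/2}$ for $s>0$, and
$$\mathbb E\big[1-e^{-sL_0^2};\,J_0=i\big]=\big(c_*q_i\Gamma(1-\kappa/2)+o(1)\big)s^{\kappa/2}\qquad(s\downarrow0).\tag{9}$$
For $n=\lfloor t\nu\rfloor$ and $R>0$, (4) then yields
$$\nu\,\mathbb E\min\Big(1,\frac{\bar\alpha_nL_n^2}{Rd_K^2}\Big)\le CR^{-\kappa/2}t^{-\beta'\kappa/2}.\tag{10}$$
Integrating over $t\in(0,2)$ and letting $R$ grow shows that $\sum_{n<2\nu}\bar\alpha_nL_n^2=O_{\mathbb P}(d_K^2)$.

Now suppose $\beta\le2/\kappa-1$. Then $\beta<1/\kappa$, so $\alpha_K\ell_K\to\infty$. With $t_n=(n+1)/\nu$, put
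$$\tilde v_n=\alpha_Kt_n^{-\beta}L_n^2\,\theta(t_n)^\top H_{J_n}\Lambda H_{J_n}^\top\theta(t_n).$$
These variables are independent, and $\max_nt_n^{-\beta}/\ell_K^2\to0$. By (9) and $\ell_K^\kappa=c_*\nu$,
$$-\log\mathbb Ee^{-\sum_n\tilde v_n/(2d_K^2)}=\frac1\nu\sum_{n<\nu}t_n^{-\beta\kappa/2}\Psi(\theta(t_n))+o(1).$$
This Riemann sum converges to the required integral.

It remains to prove $\sum_{n<2\nu}|v_n-\tilde v_n|=o_{\mathbb P}(d_K^2)$. For this it suffices that
$$\nu\,\mathbb E\big[\min(1,|v_n-\tilde v_n|/d_K^2);\ \Xi\le\Xi_0\big],\qquad n=\lfloor t\nu\rfloor,$$
tends to zero in $L^1(0,2)$. As in (10), this function is at most $Ct^{-\beta'\kappa/2}$. We may therefore fix a regular $t$.

Durations outside $[\delta\ell_K,\ell_K/\delta]$ contribute at most $C_t(\delta^{2-\kappa}+\delta^\kappa)$. The event that $L_n$ lies in this interval has probability $O(1/\nu)$ and is independent of $(T_n,\Lambda_{T_n})$. Conditionally on it, $L_n/K\to0$, and Lemmas 11 and 14 give
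$$T_n/K\to t,\qquad\Lambda_{T_n}/\alpha_K\to t^{-\beta}\Lambda\qquad\text{in probability}.$$
If $t>1$, then $v_n=\tilde v_n=0$ with conditional probability tending to one. If $t<1$, Lemma 15 shows that the second moment of $U_n-L_n\theta(t)^\top H_{J_n}Z_{T_n}$ given $\mathcal G$ is $O_{\mathbb P}(\alpha_K^{-1}+\ell_K)=o_{\mathbb P}(d_K^2)$. In both cases $(v_n-\tilde v_n)/d_K^2\to0$ in conditional probability. Let $K\to\infty$ and then $\delta\to0$. ∎

For the remaining term, put $W_n=\min(L_n,K)$ for step weights and $W_n=m(K)$ for decision weights. In both cases $\mathbb EW_n=m(K)$. Call the weights *moderate* if they are decision weights or if $\kappa>1$. For moderate weights, $W_n/m(K)$ has a bounded $p$th moment for some $p>1$.

**Lemma 10.** For either choice of weights, $\mathcal V_K^{\rm out}=O_{\mathbb P}(K)$. For moderate weights,
$$K^{-1}\mathcal V_K^{\rm out}\to\vartheta^{-1}\int_0^1\theta(t)^\top\Omega\,\theta(t)\,dt\quad\text{in probability}.$$

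*Proof.* With $\varphi_{n,n'}$ from Lemma 16, for $n<n'$,
$$\sum_{k\in B_n}\ \sum_{l\in B_{n'},\,l<K}w_kw_l\|\Phi_{k,l}\Lambda_k\|\le\Xi\,\bar\alpha_nW_n\varphi_{n,n'}W_{n'}.\tag{11}$$
The last three factors are independent. For $n=\lfloor t\nu\rfloor$ and $n'=n+1+\lfloor u/h\rfloor$, define
$$F_K(t,u)=\frac{\operatorname{Cov}(U_n,U_{n'}\mid\mathcal G)}{\alpha_Km(K)^2}.$$
With probability tending to one,
$$\frac{\mathcal V_K^{\rm out}}K=\frac{2\nu\alpha_Km(K)^2}{Kh}\int_0^2\!\!\int_0^\infty F_K(t,u)\,du\,dt.$$
By (4), the prefactor tends to $2/\vartheta$. By (4), (11) and Lemma 16,
$$\mathbb E\big[|F_K(t,u)|;\ \Xi\le\Xi_0\big]\le C\Xi_0t^{-\beta'}e^{-cu}.\tag{12}$$
This proves the first claim.

Now take moderate weights, a regular $t$ and $u>0$. The durations $L_n$ and $L_{n'}$ are tight. Hence, uniformly over $k\in B_n$ and $l\in B_{n'}$, we have $\Phi_{k,l}=\Phi_{T_n,T_{n'}}+o_{\mathbb P}(1)$ and $\Lambda_k=\Lambda_{T_n}+o_{\mathbb P}(\alpha_K)$. Lemma 14 gives
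$$F_K(t,u)-\frac{W_nW_{n'}}{m(K)^2}F(t,u)\to0\ \text{ in probability},\qquad F(t,u)=t^{-\beta}\theta(t)^\top e^{-ut^{-\beta}A}\Lambda\theta(t).$$
On $\{\Xi\le\Xi_0\}$, this difference has a bounded $p$th moment, so it tends to zero in mean. By (12) and dominated convergence, so does its integral.

The variables $W_nW_{n'}/m(K)^2$ have mean one and are uniformly integrable. At two points with different values of $t$, they are independent for large $K$. Truncation and Chebyshev's inequality therefore allow us to replace them by one in the integral.

Finally, $A\Lambda+\Lambda A^\top=\Sigma$ gives
$$2\int_0^\infty F(t,u)\,du=\theta(t)^\top(A^{-1}\Lambda+\Lambda A^{-\top})\theta(t)=\theta(t)^\top\Omega\,\theta(t).\qquad∎$$

### A.4 Completing the proof

Use step weights. There are three cases.

- If $\beta>2/\kappa-1$, then $\kappa>1$ and $d_K^2=o(K)$. Hence $\mathcal V_K/K\to\int_0^1\theta^\top\Omega\theta\,dt$ in probability.
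- If $\beta=2/\kappa-1$, then $\kappa>1$ and $d_K/\sqrt K\to\sqrt\alpha(c_*/\mathbb EL_0)^{1/\kappa}$. The limit of $\mathcal V_K^{\rm out}/K$ is deterministic, so the two limiting Laplace transforms multiply.
- If $\beta<2/\kappa-1$, then $K=o(d_K^2)$. Only $\mathcal V_K^{\rm in}$ contributes at scale $d_K^2$.

Apply Lemma 8 with $\tau_K=\sqrt K$ in the first two cases and $\tau_K=d_K$ in the third. Choose $\theta=\sum_j\theta_j\mathbf 1_{[0,\zeta_j]}$ and use (8). The joint characteristic functions converge to those in Theorem 4. Tightness in part 1 is proved in Appendix B.

### A.5 Greedy labels

Let $(x_k^g,Q_k^g)$ be the actual process, and let $(x_k)$ be the trajectory in which greedy labels play $\pi^*$. Generate both from the same schedule and the same independent uniform variables. By Assumption 1, we can arrange that each transition sends all pairs to one fixed state with a fixed positive probability. Enlarge $\mathcal F_k$ to contain the uniform variables used up to the choice of $a_k$. The trajectory $(x_k)$ remains Markov for this filtration.

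Whenever the current label $i\in\mathcal I_+$ has $x\in\mathcal X_i$, we have $\mathbb P(x_k^g=x\mid\mathcal F_{k-1})\ge c_0$. The proof of Lemma 13(b) shows that the stepsizes at these times have infinite sum. Conditional Borel–Cantelli gives $\sum_k\alpha_k\mathbf 1\{x_k^g=x\}=\infty$ almost surely.

Discounted Q-learning converges almost surely when each coordinate's adapted stepsizes have infinite sum and finite sum of squares (Tsitsiklis, 1994). Thus $Q_k^g\to Q^*$, and the greedy policy eventually equals $\pi^*$. The two trajectories subsequently meet and never separate. In particular, they have the same limiting frequencies.

The sequence $Q_k^g$ is bounded and adapted, has increments $O(\alpha_k)$, and satisfies (1) along $(x_k)$ for all large $k$. These are the only properties of $Q_k$ used in Lemma 7. Therefore (8) holds for $Q_k^g$, and all the limit theorems carry over. ∎

## Appendix B: Proof of Theorem 6

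By Lemma 11, $K/(N_Km(K))\to1$ in probability. Lemmas 8–10 with decision weights, together with (8), give the finite-dimensional limits.

We prove tightness for decision weights and, at the same time, for step weights with $\beta>2/\kappa-1$. Both are moderate. By (8), it suffices to treat one coordinate of the partial sums of $w_kZ_k$. Put
$$\upsilon_k=2\sum_{k\le l<K}w_kw_l\|\Phi_{k,l}\Lambda_k\|,\qquad\upsilon(E)=\sum_{k\in E}\upsilon_k.$$
The sum over an interval $E\subset[0,K)$ has conditional variance at most $\upsilon(E)$. By Lemma 8, its absolute value exceeds $y$ with conditional probability at most $Cy^{-4}\upsilon(E)^2$.

If such a bound holds for all intervals, with $\upsilon$ additive, then it also holds for the maximal partial sum over $E$, with a larger constant (Billingsley, 1999, Theorem 10.2). Divide $[0,K)$ into cells of length $\lceil\delta K\rceil$, the last possibly shorter. The conditional probability that some cell contains a partial sum exceeding $y\sqrt K$ in absolute value is at most
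$$Cy^{-4}\,\frac{\upsilon([0,K))}K\,\max_{E\text{ a cell}}\frac{\upsilon(E)}K.\tag{13}$$

Pairs $k,l$ in the same block contribute at most $2\Xi\sum_{n<2\nu}\bar\alpha_nW_n^2$ in total. This is $o_{\mathbb P}(K)$ by the proof of Lemma 9. By (11), the remaining pairs with $k\in B_n$ contribute at most $2\Xi M_n$, where
$$M_n=\bar\alpha_nW_n\sum_{n'>n}\varphi_{n,n'}W_{n'}.$$
Choose $p>1$ so that $p\beta'<1$ and $W_n/m(K)$ has a bounded $p$th moment. Minkowski's inequality, Lemma 16 and (4) give
$$(\mathbb EM_n^p)^{1/p}\le C\bar\alpha_nm(K)^2/h\le Cm(K)\bar\alpha_n/\alpha_K.$$
Hence $\nu^{-1}\sum_{n<2\nu}(M_n/m(K))^p=O_{\mathbb P}(1)$.

By Lemma 11, with probability tending to one each cell meets at most $2\delta\nu$ blocks. Hölder's inequality now gives
$$\upsilon([0,K))/K=O_{\mathbb P}(1),\qquad\max_E\upsilon(E)/K\le\delta^{1-1/p}O_{\mathbb P}(1)+o_{\mathbb P}(1),$$
where the $O_{\mathbb P}(1)$ terms do not depend on $\delta$. Thus (13) tends to zero in probability as $K\to\infty$ and then $\delta\to0$. This proves tightness. ∎

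## Appendix C: Supporting Lemmas

**Lemma 11.** As $l\to\infty$, in probability and uniformly in $j\ge0$,
$$\frac1{l\,m(l)}\sum_{n=j}^{j+l-1}L_n\mathbf 1\{J_n=i\}\to\bar q_i,\qquad\frac1{l\,m(l)}\sum_{T_j\le k<T_{j+l}}D_k\to D.$$
Here $(\bar q_i)$ is a probability vector that is positive on $\mathcal I_+$, and $D$ is a deterministic diagonal matrix with positive diagonal. Moreover, $N_K/\nu\to1$ and $T_{\lfloor t\nu\rfloor}/K\to t$ uniformly on $[0,2]$, both in probability. Lemma 3 holds with $\operatorname{diag}(\mu)=D$.

*Proof.* For $\kappa>1$, the first limit is the law of large numbers, with $\bar q_i=\mathbb E[L_0;J_0=i]/\mathbb EL_0$. For $\kappa=1$, truncate the durations at $l\sqrt{\log l}$. This changes the sum with probability $o(1)$. The truncated sum has mean $(q_i+o(1))l\,m(l)$ and variance $O(l^2\sqrt{\log l})$, so $\bar q_i=q_i$.

Extend the schedule to negative indices and start the chain in the infinite past. Geometric forgetting defines conditional marginals $D_k^\circ$ with $\|D_k-D_k^\circ\|\le\lambda^k$. Let $D^{(i)}$ be the diagonal matrix of the stationary law under $\pi_i$. The sequence
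$$\Theta_n=\sum_{k\in B_n}(D_k^\circ-D^{(J_n)})$$
is bounded, stationary and ergodic. The second limit follows, with $D=\sum_i\bar q_iD^{(i)}+\mathbb E\Theta_0/\mathbb EL_0$. The last term is zero when $\mathbb EL_0=\infty$. By (2), $D\ge c_0\sum_i\bar q_i\Pi_i$, which has positive diagonal.

Since $\nu\,m(\nu)\sim K$, monotonicity gives the claims about $T_n$ and $N_K$, as well as $K^{-1}\sum_{k<K}D_k\to D$. Given $\mathcal G$, each visit count has variance $O(K)$. This proves Lemma 3. ∎

Call a time interval a *round* if $\sum_l\alpha_lD_l(x)\ge1$ over that interval for every $x$. Let $\chi=\gamma+(1-\gamma)/e<1$. The next proof uses the device of subtracting a noise-driven recursion, as in Tsitsiklis (1994).

**Lemma 12.** Suppose that, for $j_0\le k<j_1$,
$$u_{k+1}=u_k+\alpha_kD_k(g_k-u_k)+\alpha_k\xi_k,\qquad\|g_k\|\le\gamma\|u_k\|.$$
Suppose also that, for some $v\ge0$, all $x$ and all $j_0\le j<k\le j_1$,
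$$\Big|\sum_{l=j}^{k-1}\alpha_l\xi_l(x)\Big|\le v\Big(1+\sum_{l=j}^{k-1}\alpha_lD_l(x)\Big).$$
If $[j_0,j_1)$ contains $R$ disjoint rounds, then
$$\|u_{j_1}\|\le\chi^R\|u_{j_0}\|+\frac{2v}{1-\gamma}.$$
In particular, $\|\Phi_{j_0,j_1}\|\le\chi^R$.

*Proof.* Define $y_{j_0}=0$ and $y_{k+1}=(I-\alpha_kD_k)y_k+\alpha_k\xi_k$. If $y_k(x)>v$, let $j<k$ be the last time with $y_j(x)\le v$. Replacing $y_j(x)$ by $v$ can only increase $y_{j+1}(x)$, and $y_l(x)>v$ for $j<l<k$. Therefore
$$y_k(x)\le v-v\sum_{l=j}^{k-1}\alpha_lD_l(x)+\sum_{l=j}^{k-1}\alpha_l\xi_l(x)\le2v.$$
By symmetry, $\|y_k\|\le2v$ throughout.

Put $\tilde u_k(x)=\big(|u_k(x)-y_k(x)|-2\gamma v/(1-\gamma)\big)_+$. Then $\|u_k\|\le\|\tilde u_k\|+2v/(1-\gamma)$, and
$$\tilde u_{k+1}(x)\le(1-\alpha_kD_k(x))\tilde u_k(x)+\gamma\alpha_kD_k(x)\|\tilde u_k\|.$$
Thus $\|\tilde u_k\|$ is nonincreasing. After a round starting at time $j$, each coordinate is at most $\gamma\|\tilde u_j\|+e^{-1}(1-\gamma)\|\tilde u_j\|=\chi\|\tilde u_j\|$. For the last claim, take $\xi=0$ and $v=0$. ∎

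**Lemma 13.** Almost surely, the following hold.

- (a) For each $\delta>0$ and all large $n$, $c\,n\,m(n)\le T_n\le n^{1+\delta}$.
- (b) For all large $n$, $[T_{\lfloor n/2\rfloor},T_n)$ contains at least $cn^{1-\beta'}$ disjoint rounds.
- (c) $\Xi:=\sup_n\max_{k\in B_n}\|\Lambda_k\|/\bar\alpha_n<\infty$.

*Proof.* (a) For $0<p<1$, the strong law gives $T_n^p\le\sum_{j<n}L_j^p=O(n)$. For the lower bound, truncate the durations at $n^{1/4}$. Hoeffding's inequality and Borel–Cantelli give $T_n\ge n\,m(n^{1/4})/2$ eventually, and $m(n^{1/4})\ge c\,m(n)$.

(b) Split these blocks into groups of $\lceil n^{\beta'}\rceil$, discarding any remainder. By Hoeffding's inequality and Borel–Cantelli, eventually every group contains each label of $\mathcal I_+$ at least $cn^{\beta'}$ times. By (a), all stepsizes involved are at least $cn^{-\beta(1+\delta)}$. Choose $\delta$ with $\beta(1+\delta)<\beta'$. By (2), each group is then a round for large $n$.

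(c) Let $c_1=\|\Upsilon\|/(1-\gamma)$. We show by induction on $k$ that every entry of $\Lambda_{j,k}$ lies in $[0,c_1\alpha_j]$. The matrix $\Phi_{k,k+1}$ is nonnegative with row sums at most one, so the bound persists off the diagonal. The new diagonal entry at $x$ is at most
$$c_1\alpha_j\big(1-(1-\gamma)\alpha_kD_k(x)\big)+\alpha_k^2D_k(x)\|\Upsilon\|\le c_1\alpha_j.$$
In particular, $\Lambda_j=\Lambda_{0,j}$ is bounded. For $k\in B_n$, apply (3) with $j=T_{\lfloor n/2\rfloor}$. The first term is negligible by (b) and Lemma 12. The second is $O(\bar\alpha_n)$ by (a). ∎

**Lemma 14.** Let $t\in(0,2)$ and $n=\lfloor t\nu\rfloor$. Let $n'$ be deterministic with $h(n'-n)\to u>0$. Then, in probability,
$$\Phi_{T_n,T_{n'}}\to e^{-ut^{-\beta}A},\qquad\Lambda_{T_n}/\alpha_K\to t^{-\beta}\Lambda.$$

*Proof.* Fix a small $s>0$. Consider $(s+o(1))/h$ consecutive blocks whose indices are within $O(1/h)=o(\nu)$ of $n$. Let them cover the times $[j,k)$. By Lemma 11 and (4), $\alpha_l/\alpha_K\to t^{-\beta}$ uniformly on this interval, and $\sum_{l=j}^{k-1}\alpha_lD_l\to st^{-\beta}D$. Taking traces gives $\sum_l\alpha_l\to st^{-\beta}$. Expanding the products,
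$$\Phi_{j,k}=I-st^{-\beta}A+O(s^2)+o_{\mathbb P}(1),\qquad\Lambda_{j,k}/\alpha_K=st^{-2\beta}\Sigma+O(s^2)+o_{\mathbb P}(1).$$
Compose $u/s$ such stretches, with $u/s$ an integer. Letting $K\to\infty$ and then $s\to0$ gives the first limit.

For $j=T_{n-\lfloor u/h\rfloor}$, the same argument gives $\Phi_{j,T_n}\to e^{-ut^{-\beta}A}$ and
$$\Lambda_{j,T_n}/\alpha_K\to t^{-\beta}\int_0^{ut^{-\beta}}e^{-sA}\Sigma e^{-sA^\top}ds.$$
Also, $\|\Lambda_j\|/\alpha_K\le C_t\Xi$ for large $K$, and $\|e^{-sA}\|\le e^{-s(1-\gamma)\min\mu}$. Substitute into (3) and let $u\to\infty$. ∎

**Lemma 15.** Fix $\delta>0$. If $B_n\subset[\delta K,K)$, then
$$\mathbb E\Big[\Big\|\sum_{k\in B_n}Z_k-L_nH_{J_n}Z_{T_n}\Big\|^2\ \Big|\ \mathcal G\Big]\le C_\delta\big(\alpha_K^{-2}\|\Lambda_{T_n}\|+L_n\big).$$

*Proof.* Write $i=J_n$. The definition of $H_i$ gives $\Pi_iGH_i=0$ and $I-H_i=\Pi_i(I-H_i)$. Within the block, (2) therefore implies $\Phi_{j,k}H_i=H_i$.

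Vectors supported on $\mathcal X_i$ keep this support, and each step contracts them by a factor of at most $1-c_0(1-\gamma)\alpha_K$. Hence
$$\|\Phi_{j,k}\Pi_i\|+\|\Phi_{j,k}-H_i\|\le Ce^{-c\alpha_K(k-j)}.$$
Since $\eta_j=\Pi_i\eta_j$ within the block, the vector in the statement equals
$$\sum_{k\in B_n}(\Phi_{T_n,k}-H_i)Z_{T_n}+\sum_{j\in B_n}\Big(\alpha_j\sum_{k\in B_n,\,k>j}\Phi_{j+1,k}\Pi_i\Big)\eta_j.$$
The coefficient of $Z_{T_n}$ has norm $O(1/\alpha_K)$. The second sum consists of $L_n$ martingale differences, each bounded by $C_\delta$. ∎

**Lemma 16.** For large $K$ and $n<n'$, there is a variable $\varphi_{n,n'}\in[0,1]$, depending only on $(J_j,L_j)_{n<j<n'}$, such that
$$\mathbb E\varphi_{n,n'}\le Ce^{-ch(n'-n)},\qquad\|\Phi_{T_{n+1},T_{n'}}\|\le\varphi_{n,n'}\ \text{ on }\{T_{n'}\le K\}.$$

*Proof.* Split the intervening blocks into batches of $\lceil C_1/h\rceil$, discarding any remainder. Call a batch *good* if each label of $\mathcal I_+$ is played in it for at least $1/(c_0\alpha_K)$ steps. Fix $C_1>1/(c_0\min_{i\in\mathcal I_+}\bar q_i)$. By Lemma 11 and (4), for large $K$ the batches are independently good with probability at least $1/2$.

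By (2), a good batch that ends by time $K$ is a round. Take $\varphi_{n,n'}=\chi^R$, where $R$ is the number of good batches. Lemma 12 gives the bound on $\Phi$. Each batch contributes a factor of at most $(1+\chi)/2$ to $\mathbb E\varphi_{n,n'}$, which gives the bound on the mean. ∎
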